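# Hidden Lines: How Far Higher-Order Statistics Can Improve Channel Reordering for Per-Group Quantization

Claude

*Autonomous unpublished manuscript*

| Number $k$ of channels observed jointly | Best possible approximation ratio |
|---|---|
| $k\ll\sqrt{g/\log g}$ | $(1+o(1))\,C\log_2(2g)$, attained by second-moment sorting |
| $\sqrt{g/\log g}\ll k\ll\sqrt g$ | $(1+o(1))\,g/k^2$ |
| $\sqrt g\ll k<g$ | $1+e^{-\Theta(k^2/g)}$ |

**Table 1:** Worst-case ratios of reordering rules that know the joint law of every $k$ channels, as the group size $g\to\infty$. The setting is that of PermuQuant's theorem: uniform quantization noise and extremal control with a fixed constant $C$.

## Abstract

PermuQuant sorts channels by their second moments before quantizing them in groups of size $g$. Under uniform quantization noise and an extremal-control assumption, the resulting error is within a factor $\rho=C\log_2(2g)$ of optimal. We ask how far richer statistics can lower this factor in the same model. A rule may know the joint law of every $k$ channels, compute without limit, and pass a list of candidates to a perfect acceptance test. Our bounds are asymptotic in $g$ and worst-case over the number of channels. We prove that $\rho$ is optimal, including its leading constant, **if and only if** $k=o(\sqrt{g/\log g})$. For every $k=o(\sqrt g)$, the ratio is at least

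$$(1-o(1))\sup_{\lambda>0}\frac{1-e^{-\lambda}}{1/\rho+\lambda k^2/g}.$$

Under a per-channel tail condition, a randomized rule attains this entire curve. In particular, the curve is exact, with $\rho=2\ln(2g)$, when each channel is a centered Gaussian and the dependence between channels is arbitrary.

## 1 Introduction

In per-group quantization, $g$ channels share a scale that is set by their largest entry. The error therefore depends on which channels are placed together. Cheng et al. [1] proved that sorting by second moments is a $C\log_2(2g)$-approximation under their extremal-control assumption. They left better permutation search to future work.

Sorting ignores whether two channels become large on the same token. The natural next step is to measure this with covariances, co-occurrence counts of outliers, or higher joint moments. One could also offer more candidates to PermuQuant's acceptance rule.

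The **key insight** of this paper is that *outliers can be aligned along one of several overlapping groupings while all low-order statistics stay the same*. We place the channels on a grid and give each line a random weight. A channel is an outlier with probability proportional to the product of the weights of its lines. In one hidden direction, a few lines hold all the outliers. Unless a group overlaps heavily with lines of that direction, it contains an outlier with constant probability.

Three steps turn this idea into a sharp result. **First**, we choose two weight laws that low-degree polynomials can barely distinguish. **Second**, we show that this property survives when all the lines interact, and we remove the remaining discrepancy exactly. **Third**, we give a matching rule, which estimates the best grouping and then deliberately shuffles it.

Our contributions, all under uniform quantization noise and as $g\to\infty$, are the following.

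- Under extremal control, statistics of $o(\sqrt{g/\log g})$ channels at a time cannot improve the guarantee of [1], even in its leading constant. This threshold is sharp. Table 1 gives the ratios beyond it.
- Under a tail condition, and for centered Gaussian marginals, we find the exact asymptotic ratio for every $k=o(\sqrt g)$. At the threshold it is strictly smaller than the guarantee from estimating each group's error by approximate inclusion–exclusion.
- These bounds are unchanged by a perfect acceptance test among $T$ candidates, provided that the number of channels may grow in proportion to $\log T$.

## 2 Related Work

### 2.1 Channel Reordering

RPTQ [2] clusters channels by their ranges, and LoopQuant [3] groups them by per-channel range signatures. Cheong et al. [4] group channels by covariance for vector quantization. PeRQ [5] optimizes a permutation directly on calibration tokens, which is outside our model. The guarantee of PermuQuant [1] is the only published approximation bound we know for the objective studied here. Zhang [6] uses pairs of instances with identical statistics to show limits of pruning scores.

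### 2.2 Approximate Inclusion–Exclusion

The closest earlier work is that of Linial and Nisan [7]. They showed that, for $k\le\sqrt g$, intersections of at most $k$ out of $g$ events determine the probability of the union within a factor $\Theta(g/k^2)$. Larger $k$ is treated in [8, 9]. A recent preprint [10] addresses adaptive estimation and model pool selection.

We borrow the Chebyshev estimator and the alternating interpolation nodes from this literature. We also use the duality between polynomials and indistinguishable distributions [11]. Our product weights follow the Chung–Lu random graph model [12], and the gain from shuffling is a form of the correlation gap [13].

Hardness of estimating one group does not give hardness of reordering, because a rule may break up any group it is unsure about. A lower bound needs one distribution that makes nearly every possible group expensive, while a complete partition remains cheap. Constructing it without losing a constant factor is our main technical step.

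## 3 Method

Sec. 3.1 defines the model. Sec. 3.2 presents the hard instances, and Sec. 3.3 presents the rules that match them.

### 3.1 Background

**Quantization error.** Let $x\in\mathbb R^d$ be a random token, with $g\mid d$ and $\mu_i^2=\mathbb E x_i^2<\infty$. A *group* is a set of $g$ channels. For a group $G$ and a partition $P$ into groups, write

$$f(G)=\mathbb E\max_{i\in G}x_i^2,\qquad \sigma_G^2=\max_{i\in G}\mu_i^2,\qquad f(P)=\sum_{G\in P}f(G).$$

Under the uniform-noise approximation, the expected squared error is $g f(P)/(12Q^2)$, where $Q$ is the largest quantization level [1]. We therefore call $f(P)$ the *cost* of $P$ and put $\mathrm{OPT}=\min_P f(P)$.

Fix $C>0$ and let $\rho=C\log_2(2g)$. All limits are taken as $g\to\infty$, and $a\ll b$ means $a=o(b)$.

**Assumption 1 (Extremal control [1]).** Every group satisfies $f(G)\le\rho\,\sigma_G^2$.

Under this assumption, second-moment sorting has cost at most $\rho\,\mathrm{OPT}$ [1, Thm. 3.3]. We also consider a condition on single channels.

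**Assumption 2 (Tail control).** Every channel satisfies $\mathbb E(x_i^2-\rho\mu_i^2)_+\le\mu_i^2/g$.

Assumption 2 implies Assumption 1 with $\rho+1$ in place of $\rho$. It holds whenever $x_i^2\le\rho\mu_i^2$ almost surely. It also holds for centered Gaussian channels with $\rho=2\ln(2g)$, since a standard normal $Z$ satisfies $\Pr(Z^2>u)\le e^{-u/2}$.

**Rules of order $k$.** Such a rule receives the *$k$-marginals* of $x$, meaning the joint laws of all sets of at most $k$ channels. It outputs $T$ partitions, possibly at random, and is charged the smallest of their true costs. Its *ratio* is the supremum of its expected cost divided by $\mathrm{OPT}$, over all $d$ and all laws in a given class.

For a fixed weight matrix, PermuQuant chooses among the outputs of a rule with $k=1$ and $T=7$. Clustering by a pairwise statistic has $k=2$. A search that makes $a$ adaptive accept/reject tests against the true error is covered by $T=2^a$.

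Let $R^{\rm ext}$ and $R^{\rm tail}$ be the infimum of the ratios of all such rules under Assumptions 1 and 2. Let $R^{\rm Gauss}$ be the same quantity for laws whose one-dimensional marginals are centered Gaussians. For that class we always take $\rho=2\ln(2g)$. All three quantities are nonincreasing in $k$.

Finally, define

$$F=\sup_{\lambda>0}\frac{1-e^{-\lambda}}{1/\rho+\lambda k^2/g},\qquad H=\frac1{1/\rho+k^2/g}.$$

We have $(1-1/e)H\le F\le H$, by taking $\lambda=1$ and by $1-e^{-\lambda}\le\min(1,\lambda)$.

### 3.2 Lower Bound with Hidden Lines

**Motivation.** Suppose that an ordinary entry has $x_i^2=1$ and an outlier has $x_i^2=\rho$. A group that contains an outlier with probability $h$ costs $1+(\rho-1)h$. We need $h$ to be small on one hidden partition and large on the partitions that a rule can find.

**Intuition.** Take $n$ disjoint copies of the grid $[g]^M$. A *line* consists of the $g$ points of one copy obtained by varying one coordinate, called its *direction*. A secret $s\in[M]^n$ selects one direction in each copy. The lines in these directions are *hidden*, and they partition the channels.

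On a typical visible line, the expected number of outliers will be $\lambda$. A hidden line will contain any outlier with probability only about $\lambda k^2/g$. This is the largest contrast that a bounded polynomial of degree $k$ can fail to detect.

A group reveals a guess about $s$ when it contains many points of one line. Formally, a *guess* of $G$ assigns a direction to some of its channels and does not depend on $s$. Let $z_s(G)$ count the channels that are assigned the hidden direction of their copy.

**Proposition 3 (Hidden lines).** *Fix $M\ge2$, $\lambda>0$ and $\epsilon\in(0,1)$, and let $\sqrt g/\log g\le k\ll\sqrt g$. For large $g$ and every $n$, there are laws $D_s$ of a vector $b\in\{0,1\}^{ng^M}$, and a guess for each group, with the following properties. Write $h_s(G)=\Pr_{D_s}(b_i=1\text{ for some }i\in G)$.*

1. *All $D_s$ have the same $k$-marginals, and $\Pr(b_i=1)=\Theta(1/g)$.*
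2. *Every hidden line $L$ has $h_s(L)\le(1+\epsilon)^2\lambda k^2/g+1/g$.*
3. *Every group has $h_s(G)\ge(1-e^{-\lambda})(1-z_s(G)/g)-o(1)$, uniformly in $n$, $s$ and $G$.*

Since a rule learns nothing about $s$, it can expect at most about a $1/M$ fraction of the channels to be guessed correctly. This gives our main lower bound.

**Theorem 4 (Lower bound).** *Let $k\ll\sqrt g$, and let $T=T(g)$ be arbitrary. Each of $R^{\rm ext}$, $R^{\rm tail}$ and $R^{\rm Gauss}$ is at least $(1-o(1))F$.*

The proofs are in Appendices B.1 and B.2.

### 3.3 Estimate and Shuffle

**Estimating the excess.** Let $k\ge2$. In each group $G$, choose a *leader* $\ell$ with $\mu_\ell^2=\sigma_G^2$. Put

$$y_i=(x_i^2-x_\ell^2)_+,\qquad N_G(u)=\#\{i\in G:y_i>u\}.$$

For an integer $1\le A<g$, let $\Gamma_A=A+g/(k-1)^2$. Appendix B.3 computes from the $k$-marginals a number $\Lambda_A(G)$ with

$$\mathbb E\int_0^\infty\min\{N_G(u),A\}\,du\ \le\ \Lambda_A(G)\ \le\ \Gamma_A\,\big(f(G)-\sigma_G^2\big).\tag{1}$$

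For $A=1$, the left side equals $f(G)-\sigma_G^2$. The *estimation rule* outputs a partition minimizing $\sum_G\min\{\rho\sigma_G^2,\ \sigma_G^2+\Lambda_1(G)\}$.

**Shuffling.** The estimation rule does worst when its groups hold one outlier each. Mixing a few such groups at random makes some outliers collide, which leaves other groups clean. The *shuffling rule* uses this effect, with an integer parameter $3\le r\le g^{1/3}$.

1. Choose $P$ to minimize $V(P)=\sum_{G\in P}\big(\sigma_G^2+\tfrac{k^2}{g}\Lambda_{r^2}(G)\big)$.
2. Sort its groups by decreasing $\sigma_G$. Keep the first $r'$ groups, where $r\le r'<2r$ and the number of remaining groups is divisible by $r$. If there are fewer than $r$ groups, keep them all.
3. Divide the remaining groups into consecutive batches of $r$. Repartition the channels of each batch uniformly at random.

**Theorem 5 (Approximation guarantees).** *Let $k\ge2$ and $\rho\ge1$. Both rules output a single candidate.*

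*(a) Under Assumption 1, the estimation rule has ratio at most $\rho\Gamma_1/(\rho+\Gamma_1-1)$.*

*(b) Under Assumption 2, the shuffling rule has ratio at most*

$$2r+(r+1+\kappa_rF)\,\frac{k^2\,\Gamma_{r^2}}{g},\qquad\text{where }\kappa_r=\frac{r}{(r-2)(1-e^{-r})}.$$

The proof is in Appendix B.3.

## 4 Results

### 4.1 Comparison with Second-Moment Sorting

**Corollary 6 (Optimal ratios).** *For $k\ll\sqrt g$ and arbitrary $T=T(g)$,*

$$R^{\rm tail}=(1+o(1))F,\qquad R^{\rm Gauss}=(1+o(1))F,\qquad (1-o(1))F\le R^{\rm ext}\le(1+o(1))H.$$

*In each of the three classes, the optimal ratio is $(1+o(1))\rho$ if and only if $k\ll\sqrt{g/\log g}$. It is $(1+o(1))g/k^2$ when $\sqrt{g/\log g}\ll k\ll\sqrt g$.*

The proof is in Appendix B.4. Thus covariances and joint moments of any fixed order leave the worst-case guarantee asymptotically unchanged. At $k=\sqrt{g/\rho}$, sorting guarantees $\rho$ and estimation guarantees about $0.5\rho$. Under tail control, the optimum there is about $0.318\rho$, and shuffling attains it.

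### 4.2 Statistics of Higher Order

Beyond $\sqrt g$, the remaining loss decays exponentially in $k^2/g$.

**Theorem 7 (High order).** *If $\sqrt g\ll k<g$, then $R^{\rm ext}=1+e^{-\Theta(k^2/g)}$ for arbitrary $T=T(g)$.*

The proof is in Appendix B.5.

## 5 Conclusion

In PermuQuant's model, second-moment sorting has the asymptotically best worst-case ratio among rules that observe $o(\sqrt{g/\log g})$ channels at a time. Better ratios become possible exactly at that threshold. Under tail control, estimation followed by shuffling is asymptotically optimal for every growing order below $\sqrt g$. To improve the leading term with low-order statistics, one needs a further assumption on the dependence between channels.

## A Table of Contents

- Secs. B.1–B.2: the hidden-line construction and the lower bound.
- Secs. B.3–B.4: the approximation guarantees and the optimal ratios.
- Sec. B.5: statistics of order above $\sqrt g$.
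- Sec. C: limitations.

## B Proofs

### B.1 Proof of Proposition 3

Implicit constants may depend on $M$, $\lambda$ and $\epsilon$. Put

$$p=\lambda/g,\qquad \eta=\frac1{10M},\qquad t_*=g^{-1+\eta},\qquad J=4(M+3).$$

**Step 1: two weight laws.**

**Lemma 8.** *There are finitely supported probability measures $\alpha,\beta$ on $[0,t_*]$ such that:*

*(a) they have the same mean $\bar t$, and $(1-o(1))p\le\bar t=O(p)$;*

*(b) $\alpha(\{p\})=1-o(1)$ and $\beta((0,t_*])\le(1+\epsilon)^2k^2p$;*

*(c) every polynomial $\phi$ of degree at most $k$ satisfies $|\int\phi\,d\alpha-\int\phi\,d\beta|\le g^{-2J}\max_{[0,1]}|\phi|$.*

*Proof.* Set $w=10M(2J+2)$, $a=\lfloor\epsilon k/w\rfloor$ and $m=k+aw\le(1+\epsilon)k$. Write $t=\sin^2\theta$. For a positive integer $j$, the function $\sin^2(j\theta)$ is a polynomial in $t$ of degree $j$ that vanishes at $0$. Hence

$$W(t)=\left(\frac{\sin a\theta}{a\sin\theta}\right)^{2w}$$

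is a polynomial of degree at most $aw$. On $[0,1]$ it satisfies $0\le W(t)\le\min\{1,(a^2t)^{-w}\}$. Also $W(p)\to1$, because $a^2p\to0$.

Consider the nodes $t_j=\sin^2(j\pi/2m)$ for $0\le j\le m$. Let $c_j$ be the value at $p$ of the $j$-th Lagrange basis polynomial. Since $0<p<m^{-2}\le t_1$, we have $0<c_0\le1$, and $c_j$ has sign $(-1)^{j-1}$ for $j\ge1$. Interpolating the constant $1$ and the polynomial $\sin^2(m\theta)\le m^2t$ gives

$$\sum_{j\ge2\text{ even}}|c_j|\ \le\ \sum_{j\text{ odd}}c_j\ \le\ m^2p.$$

Define

$$\alpha_0=W(p)\delta_p+\sum_{j\ge2\text{ even}}|c_j|W(t_j)\delta_{t_j},\qquad \beta_0=\sum_{j\text{ odd}}c_jW(t_j)\delta_{t_j}.$$

Interpolating $\phi W$ shows that these measures agree on every $\phi$ of degree at most $k$ with $\phi(0)=0$. In particular, they have the same first moment. It is at least $pW(p)$. It is at most $m^2p/a^2=O(p)$, because $tW(t)\le a^{-2}$.

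Since $a^2t_*=g^{\eta-o(1)}$, their mass beyond $t_*$ is at most $g^{-2J-2+o(1)}$. Move each atom at $t>t_*$ to $t_*$, multiplying its mass by $t/t_*\le g$. This preserves first moments and changes the measures by at most $g^{-2J-1+o(1)}$ in total variation.

Now divide both measures by $1+2m^2p$. As $m^2p\ge\lambda/\log^2g$, their masses are then at most $1$ and $m^2p$, respectively. Put the missing mass at $0$, and call the results $\alpha$ and $\beta$. Parts (a) and (b) follow because $m^2p\to0$. Part (c) follows by applying the total variation bound to $\phi-\phi(0)$. ∎

**Step 2: the product model.** Work on one grid. Give each line $L$ an independent weight $t_L$ with law $\alpha$ or $\beta$. Then $u_L=t_L/\bar t$ has mean $1$ and is at most $U=t_*/\bar t=O(g^\eta)$. Given the weights, draw independent bits $b_i$ with

$$\Pr(b_i=1\mid\text{weights})=X_i:=\bar t\prod_{L\ni i}u_L\ \le\ \bar t\,U^M=O(g^{-0.9}).\tag{2}$$

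Let $I_0$ be the law of $b$ when every line uses $\alpha$. Let $I_j$ be its law when the lines of direction $j$ use $\beta$ and all others use $\alpha$.

**Step 3: approximate indistinguishability.**

**Lemma 9.** *If $q:\{0,1\}^{[g]^M}\to[-1,1]$ has degree at most $k$, then $|\mathbb E_{I_j}q-\mathbb E_{I_0}q|\le g^{-3}$.*

*Proof.* Switch the $g^{M-1}$ lines of direction $j$ from $\alpha$ to $\beta$, one at a time. It suffices to show that each switch changes $\mathbb Eq$ by at most $5g^{-M-3}$. Fix the line $L$ being switched, and let $\Phi(t)=\mathbb E[q\mid t_L=t]$ for $t\in[0,t_*]$. Lemma 8(c) requires control on all of $[0,1]$, so we approximate $\Phi$ by a polynomial that we can bound there.

For $i\in L$, let $\omega_i$ list the weights of the other $M-1$ lines through $i$. Let $\pi_i$ be its law, and let $v_i$ be the product of the corresponding values $u$. The $\omega_i$ are independent, with $\mathbb Ev_i=1$ and $\mathbb Ev_i^2\le U^{M-1}$.

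Define $\tilde q((\omega_i,b_i)_{i\in L})$ by fixing these variables and averaging $q$ over the remaining weights and the bits off $L$. Then $|\tilde q|\le1$, and $\tilde q$ does not depend on $t_L$.

A point off $L$ lies on at most one line that meets $L$. Indeed, that line's direction must be the only coordinate other than $j$ in which the point differs from $L$. Consequently, each monomial of $q$ contributes to $\tilde q$ a function of at most $k$ of the pairs $(\omega_i,b_i)$.

Given $t_L=t$, these pairs are independent, and $\Pr(b_i=1\mid\omega_i)=tv_i$. We write the law of pair $i$ as $\nu_{i,t}+t\xi_i$, where

$$\begin{aligned}
\nu_{i,t}(\omega,0)&=(1-t)\,\pi_i(\omega), & \nu_{i,t}(\omega,1)&=t\,v_i\,\pi_i(\omega),\\
\xi_i(\omega,0)&=(1-v_i)\,\pi_i(\omega), & \xi_i(\omega,1)&=0.
\end{aligned}$$

Here $\nu_{i,t}$ is a probability measure for *every* $t\in[0,1]$. The signed measure $\xi_i$ has total mass $0$ and $\|\xi_i\|_1\le2$. Expanding the product gives

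$$\Phi(t)=\sum_{S\subseteq L}t^{|S|}\int\tilde q\ d\Big(\bigotimes_{i\in S}\xi_i\otimes\bigotimes_{i\in L\setminus S}\nu_{i,t}\Big).$$

Each summand is a polynomial in $t$ of degree at most $k$. To see this, consider a function of the pairs in a set $K$ with $|K|\le k$. It contributes zero unless $S\subseteq K$, and in that case its degree is at most $|S|+|K\setminus S|$.

Let $\Phi_{<J}$ be the sum over $|S|<J$. On $[0,1]$ it is bounded by $\sum_{l<J}(2g)^l\le(2g)^J$. Lemma 8(c) gives

$$\Big|\int\Phi_{<J}\,d(\alpha-\beta)\Big|\le(2/g)^J\le g^{-M-3}.\tag{3}$$

For $t\le t_*$, the measure $t\xi_i$ has density $\zeta_i=t(1-v_i)(1-b_i)/(1-t)$ with respect to $\nu_{i,t}$. Under $\bigotimes_i\nu_{i,t}$, the $\zeta_i$ are independent and centered, and

$$g\,\mathbb E\zeta_i^2\le2g\,t_*^2\,U^{M-1}=O\big(g^{-1+(M+1)\eta}\big)\le g^{-1/2}.$$

The products $\prod_{i\in S}\zeta_i$ are orthogonal. By Cauchy–Schwarz,

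$$|\Phi(t)-\Phi_{<J}(t)|\le\Big(\sum_{l\ge J}g^{-l/2}\Big)^{1/2}\le2g^{-M-3}\qquad(0\le t\le t_*).$$

Together with (3), this bounds the effect of one switch by $5g^{-M-3}$. ∎

**Step 4: exact indistinguishability.** By Lemma 9 and the Hahn–Banach theorem, there is a signed measure $\psi_j$ with $\|\psi_j\|_1\le g^{-3}$ that agrees with $I_j-I_0$ on polynomials of degree at most $k$. The nonnegative measure

$$I_j+\psi_j^-+\sum_{l\ne j}\psi_l^+$$

agrees on these polynomials with $I_0+\sum_l\psi_l^+$. Its mass and its $k$-marginals therefore do not depend on $j$. Normalize it to a probability law $D_j$. This law is within total variation distance $Mg^{-3}\le g^{-2}$ of $I_j$.

Let $D_s=\bigotimes_{c=1}^nD_{s_c}$. These laws have identical $k$-marginals, and $\Pr(b_i=1)=\bar t+O(g^{-2})$. This proves property 1.

A group meets at most $g$ copies. Its outlier probability under $D_s$ thus differs by at most $1/g$ from that under $\bigotimes_cI_{s_c}$. Under the latter law, a line of weight zero has no outlier. Lemma 8(b) now gives property 2.

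**Step 5: arbitrary groups.** We may again work under $\bigotimes_cI_{s_c}$. Call a line *heavy* if it contains at least $g^{2/3}$ points of $G$, and *light* otherwise. There are at most $Mg^{1/3}$ heavy lines. Two lines share at most one point, so at most $M^2g^{2/3}$ points lie on more than one heavy line.

The guess of $G$ assigns to each point on exactly one heavy line the direction of that line. Obtain $G'$ from $G$ by deleting the correctly guessed points and the points on several heavy lines. Then $|G'|\ge g-z_s(G)-o(g)$. With $X=\sum_{i\in G'}X_i$, the probability that $G$ has no outlier is at most $\mathbb Ee^{-X}$.

Let $Y_i$ be the expectation of $X_i$ given the weights of the heavy lines, and let $Y=\sum_{i\in G'}Y_i$. Given those weights, $X_i$ and $X_{i'}$ are independent unless $i$ and $i'$ share a light line. There are at most $Mg^{5/3}$ such ordered pairs, including those with $i=i'$. By (2),

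$$\mathbb E(X-Y)^2=O(g^{5/3-1.8})=o(1).$$

For $i\in G'$, either $Y_i=\bar t$, or $Y_i$ is the weight of a line that is not hidden and so has law $\alpha$. In both cases Lemma 8 gives $\mathbb E(p-Y_i)_+=o(p)$. Hence $\mathbb E(p|G'|-X)_+=o(1)$. Since $e^{-x}$ is decreasing and $1$-Lipschitz on $[0,\infty)$,

$$\mathbb Ee^{-X}\le e^{-\lambda(1-z_s(G)/g)}+o(1).$$

Property 3 follows from $1-e^{-\lambda u}\ge(1-e^{-\lambda})u$ for $u\in[0,1]$. ∎

### B.2 Proof of Theorem 4

**Reductions.** If $k<\sqrt g/\log g$, raise it to $\lceil\sqrt g/\log g\rceil$. This can only lower the optimal ratio, and $F=(1-o(1))\rho$ for both values.

By passing to subsequences, we may assume that $\rho k^2/g$ converges in $[0,\infty]$. Fix $\epsilon$ and $M$. Then some fixed $\lambda$ attains $F$ within a factor $1-\epsilon$ for all large $g$. We take $\lambda$ large if the limit is $0$, small if it is $\infty$, and the limiting maximizer otherwise.

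**Lists of candidates.** Take $n\ge\max\{1,2M^2\ln T\}$ and $d=ng^M$, and draw $s$ uniformly. For a fixed partition $P$, let $Z_s(P)=\sum_{G\in P}z_s(G)$. This is a sum of $n$ independent terms in $[0,d/n]$, one for each copy, and its mean is at most $d/M$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables show that every list $\mathcal L$ of $T$ partitions satisfies

$$\mathbb E_s\max_{P\in\mathcal L}Z_s(P)\le\frac dM+d\sqrt{\frac{\ln T}{2n}}\le\frac{3d}{2M}.\tag{4}$$

**Assumptions 1 and 2.** Draw $b\sim D_s$ and set $x_i=\sqrt{1+(\rho-1)b_i}$. Since $1\le x_i^2\le\rho$, both assumptions hold. Moreover,

$$\rho\,h_s(G)\le f(G)\le1+\rho\,h_s(G).\tag{5}$$

The rule's input does not depend on $s$, so neither does its list. By (4) and property 3, there is an $s$ for which its expected cost is at least

$$\frac dg\,\rho\Big[(1-e^{-\lambda})\Big(1-\frac3{2M}\Big)-o(1)\Big].$$

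By property 2, the hidden partition shows that

$$\mathrm{OPT}\le\frac dg\Big[1+(1+\epsilon)^2\rho\lambda k^2/g+o(1)\Big].$$

Divide these bounds and let $g\to\infty$. Since $\epsilon$ and $M$ were arbitrary, the theorem follows for $R^{\rm ext}$ and $R^{\rm tail}$.

**Gaussian marginals.** Let $S(\tau)=\Pr(|Z|>\tau)$ and $p_i=\Pr(b_i=1)$. Draw one uniform variable $\Theta\in(0,1)$, independent of $b$. Give the channels independent uniform signs and the magnitudes

$$|x_i|=\begin{cases}S^{-1}(p_i\Theta)&\text{if }b_i=1,\\ S^{-1}\big(p_i+(1-p_i)\Theta\big)&\text{if }b_i=0.\end{cases}$$

Each $x_i$ is exactly standard normal, and the $k$-marginals do not depend on $s$.

Every non-outlier has magnitude at most $S^{-1}(\Theta)$, whose second moment is $1$. Every outlier has magnitude between $S^{-1}(p_{\max})$ and $S^{-1}(p_{\min}\Theta)$. All $p_i$ are of order $1/g$, so $S^{-1}(p_i)^2=(2+o(1))\ln g$. Also $\mathbb E[Z^2\mid|Z|>\tau]\le\tau^2+2$. Thus (5) holds with each occurrence of $\rho$ replaced by $(2+o(1))\ln g$, and the same calculation applies. ∎

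### B.3 Proof of Theorem 5

**Proof of (1).** We adapt the polynomial of [7]. Let $\mathrm{Ch}$ be the Chebyshev polynomial of degree $k-1$. Put $z=(g+A)/(g-A)$ and

$$q_A(N)=A\,\frac{\mathrm{Ch}(z)-\mathrm{Ch}\big(z-2N/(g-A)\big)}{\mathrm{Ch}(z)-1}.$$

On $[1,\infty)$, the polynomial $\mathrm{Ch}$ is increasing and convex, and its slope at $1$ is $(k-1)^2$. So $q_A$ is increasing and concave on $[0,A]$, with $q_A(0)=0$ and $q_A(A)=A$. Also $\mathrm{Ch}(z)-1\ge2A(k-1)^2/g$.

Since $|\mathrm{Ch}|\le1$ on $[-1,1]$, we get $A\le q_A\le\Gamma_A$ on $[A,g]$. For all integers $0\le N\le g$, therefore,

$$\min\{N,A\}\le q_A(N)\le\Gamma_A\mathbf 1[N\ge1].$$

Define $\Lambda_A(G)=\mathbb E\int_0^\infty q_A(N_G(u))\,du$. Then (1) holds, because $\mathbb E\max_{i\in G}y_i=f(G)-\sigma_G^2$.

Finally, $q_A(N_G(u))$ is a linear combination of products $\prod_{i\in S}\mathbf 1[y_i>u]$ with $1\le|S|\le k-1$. Such a product integrates to $\min_{i\in S}y_i$, which depends only on the channels in $S$ and the leader. Hence the $k$-marginals determine $\Lambda_A(G)$.

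**Part (a).** Groups with $\sigma_G=0$ have cost and score zero. For any other group, write $f(G)=(1+e)\sigma_G^2$ with $e\ge0$. By (1) and Assumption 1, the rule's score for $G$ lies between $f(G)$ and $\min\{\rho,1+\Gamma_1e\}\sigma_G^2$.

The function $\min\{\rho,1+\Gamma_1e\}/(1+e)$ is largest at $e=(\rho-1)/\Gamma_1$, where it equals $\rho\Gamma_1/(\rho+\Gamma_1-1)$. The output's cost is at most its score, which is at most the score of an optimal partition. This proves (a).

**Part (b).** By (1) and $k^2\Gamma_{r^2}/g\ge1$, the chosen partition satisfies

$$V(P)\le\frac{k^2\Gamma_{r^2}}g\,\mathrm{OPT}.\tag{6}$$

Each kept group costs at most $\mathbb E\max_{i\le d}x_i^2\le\mathrm{OPT}$. Together they cost at most $2r\,\mathrm{OPT}$.

Fix a batch $B$, a token $x$ and a level $u$. The values $y_i$ always refer to the groups before shuffling. Mark the channels with $y_i>u$, and put $\tilde N=\sum_{G\in B}\min\{N_G(u),r^2\}$. We claim that a given new group contains a marked channel with probability at most

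$$\kappa_r\big(1-e^{-\tilde N/r}\big)\ \le\ \kappa_rF\Big(\frac1\rho+\frac{k^2}g\cdot\frac{\tilde N}r\Big).\tag{7}$$

The inequality in (7) is the definition of $F$. If some $N_G(u)>r^2$, the left side is at least $1$ and the claim is immediate. Otherwise there are exactly $\tilde N\le r^3\le g$ marked channels. The new group misses all of them with probability

$$\prod_{l=0}^{\tilde N-1}\Big(1-\frac g{rg-l}\Big)\ge\Big(1-\frac1{r-1}\Big)^{\tilde N}\ge e^{-\tilde N/(r-2)}.$$

The claim follows from $1-e^{-cv}\le c(1-e^{-v})$ with $c=r/(r-2)$.

Let $\tau_B=\rho\max_{G\in B}\sigma_G^2$. Every new group $G'$ satisfies

$$\max_{i\in G'}x_i^2\le\sum_{G\in B}x_{\ell(G)}^2+\sum_{i\in G'}(x_i^2-\tau_B)_++\int_0^{\tau_B}\mathbf 1\Big[\max_{i\in G'}y_i>u\Big]du.$$

Sum this over the $r$ new groups and take expectations. Assumption 2 bounds the second term, and (7) and (1) bound the third. The expected cost of the batch is at most

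$$(r+1)\sum_{G\in B}\sigma_G^2+\kappa_rF\Big(r\max_{G\in B}\sigma_G^2+\frac{k^2}g\sum_{G\in B}\Lambda_{r^2}(G)\Big).$$

Because the groups were sorted, $r\max_{G\in B}\sigma_G^2$ is at most the sum of $\sigma_G^2$ over the $r$ groups just before $B$. These sets of groups are disjoint for different batches. All batches together therefore cost at most $(r+1+\kappa_rF)V(P)$, and (6) completes the proof. ∎

### B.4 Proof of Corollary 6

Theorem 4 supplies the lower bounds. For $k\le g^{1/4}$, sorting has ratio at most $\rho+1$, while $F$ and $H$ both equal $(1-o(1))\rho$.

For $g^{1/4}<k\ll\sqrt g$ and fixed $A$, we have $\Gamma_A=(1+o(1))g/k^2\to\infty$. Theorem 5(a) then gives $(1+o(1))H$. Since $F\to\infty$, Theorem 5(b) gives $(\kappa_r+o(1))F$ for every fixed $r$, and $\kappa_r\to1$ as $r\to\infty$. This bound also covers Gaussian marginals.

Put $t=\rho k^2/g$, so that $H=\rho/(1+t)$. Taking $\lambda=t^{-1/2}$ shows that $F/H\to1$ if $t\to0$ or $t\to\infty$. This gives the ratios $\rho$ and $g/k^2$. If instead $t\ge c>0$ along a subsequence, monotonicity in $k$ bounds the ratio there by $(1+o(1))\rho/(1+c)$. ∎

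### B.5 Proof of Theorem 7

Let $\delta$ be the least uniform error of a polynomial of degree at most $k$ that approximates OR on $\{0,1\}^g$. The top Fourier coefficient of OR has magnitude $2^{-g}$, so $\delta\ge2^{-g}$. By [9], the degree needed for error $\varepsilon\in[2^{-g},1/3]$ is $\Theta(\sqrt{g\log(1/\varepsilon)})$. Hence $\delta=e^{-\Theta(k^2/g)}=o(1)$. It remains to prove that $R^{\rm ext}=1+\Theta(\delta)$.

**Upper bound.** Subtract from an optimal polynomial its value at $0$. The result vanishes at $0$ and lies in $[1-2\delta,1+2\delta]$ elsewhere. Apply it to the bits $\mathbf 1[x_i^2>u]$ for $i\in G$, and integrate as in B.3. This estimates every $f(G)$ within a factor $1\pm2\delta$. Minimizing the sum of the estimates gives ratio at most $(1+2\delta)/(1-2\delta)$.

**Lower bound.** Linear programming duality gives laws $\mathsf A,\mathsf B$ on $\{0,1\}^g$ with equal $k$-marginals and

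$$\Pr_{\mathsf A}(y\ne0)-\Pr_{\mathsf B}(y\ne0)=2\delta.$$

By symmetrization, both may be taken exchangeable. Use $n\ge\max\{1,8\ln T\}$ copies of $[g]^2$ and a secret $s\in\{1,2\}^n$. Generate $b$ as follows.

1. Choose one direction $l$ uniformly. Independently choose one mode, which is *public* with probability $24/25$ and *secret* otherwise.
2. For each copy $c$, independently draw $y\in\{0,1\}^g$. In public mode, $y$ is uniform. In secret mode, $y\sim\mathsf A$ if $l=s_c$, and $y\sim\mathsf B$ otherwise.
3. In that copy, set $b=1$ exactly on the lines of direction $l$ indexed by the ones of $y$.

The $k$-marginals do not depend on $s$. All hidden lines have the same outlier probability

$$h_0\le\tfrac{24}{25}\cdot\tfrac34+\tfrac1{25}=0.76.$$

Every other line has outlier probability $h_0+\delta/25$.

A group that is not a line meets $n_1,n_2\ge2$ lines of the two directions, with $n_1n_2\ge g\ge5$. In public mode it contains an outlier with probability $1-(2^{-n_1}+2^{-n_2})/2\ge13/16$. Its overall outlier probability is therefore at least $0.78\ge h_0+\delta/25$.

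Let each line guess its own direction on all its channels, and let other groups guess nothing. By (4) with $M=2$, the best candidate has, in expectation, at least a quarter of its groups different from hidden lines. Set $x_i=\sqrt{1+(\rho-1)b_i}$, which satisfies Assumption 1. For some $s$, the ratio is then at least

$$1+\frac{(\rho-1)\delta/100}{1+(\rho-1)h_0}\ \ge\ 1+\frac{\delta}{200}.\qquad∎$$

## C Limitations

The sharp constants are asymptotic, and the hard instances have at least $g^M$ channels. They make no numerical prediction for a trained network at $g=32$. The results concern the error of one quantized operand under uniform noise, as in the theorem of [1].

The lower bounds apply to rules that form their candidates from $k$-marginals. They do not cover unrestricted optimization over raw calibration tokens, and the Gaussian instances are not jointly Gaussian. The matching rules assume exact marginals and use exhaustive search.

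Finally, under Assumption 1 alone and for $k=\Theta(\sqrt{g/\log g})$, we determine the ratio only within a factor $e/(e-1)$. The exact value in that window is proved under Assumption 2 and for Gaussian marginals.
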